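# The Price of Small δ in Private Stochastic k-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private stochastic $k$-PCA, one observes $n$ i.i.d. symmetric $d\times d$ matrices and privately estimates the top-$k$ eigenspace of their mean. Düngler and Sanyal (2026) lowered the privacy error from $dk^{3/2}/(\varepsilon n)$ to $dk/(\varepsilon n)$, up to factors that include $\sqrt{\log(1/\delta)}$. We determine how far this dependence on $\delta$ can be improved. In their model, the optimal privacy error scales as
$$\frac{dk}{\varepsilon n}\sqrt{\min\Big\{k,\ 1+\frac{\log(1/\delta)}{d}\Big\}},$$
up to logarithmic factors that do not involve $\delta$. Thus $\delta$ can be lowered to $e^{-d}$ almost for free. Under pure privacy, however, the exponent $3/2$ is unavoidable, even for mixtures of well-conditioned Gaussians. We also find the dependence on $\delta$ when the samples have only $q\ge2$ moments. For fixed $q$ our bounds agree within $O(\sqrt{\log 2k})$, and for $q=2$ within an absolute constant.

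## 1 Introduction

Principal component analysis summarizes data by a few directions of large variance. In its stochastic form, we see i.i.d. symmetric matrices $A_1,\dots,A_n$ with mean $\Sigma$ and seek the projector $P_\star$ onto the top $k$ eigenvectors of $\Sigma$. We require the estimate to be $(\varepsilon,\delta)$-differentially private (Dwork et al., 2006) and measure its error in Frobenius norm.

Liu, Kong, Jain and Oh (2022) showed for $k=1$ that the privacy noise can scale with the fluctuation of the samples. Düngler and Sanyal (2025) extended this to general $k$ by deflation, with privacy error $\tilde O(dk^{3/2}/(\varepsilon n))$. Their block algorithm AdaDPO (Düngler and Sanyal, 2026) improves this to $\tilde O(dk/(\varepsilon n))$, the rate in the Gaussian lower bounds of Cai et al. (2024) and Li et al. (2024).

These results settle the exponents of $d$ and $k$ when $\delta$ is polynomially small. For smaller $\delta$ the upper bound grows like $\sqrt{\log(1/\delta)}$, while the lower bounds stay fixed. In Gaussian mean estimation this factor is an artifact of the Gaussian mechanism, so one might expect $dk/(\varepsilon n)$ to hold down to $\delta=0$. We show that it does not.

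**Our Contributions.** Our first contribution is a lower bound that covers the whole range from polynomially small $\delta$ to $\delta=0$, for heavy tails (Theorem 1) and light tails (Theorem 2). For light tails it exceeds the earlier lower bounds by up to $\sqrt k$.

Our second contribution is an estimator that nearly attains it (Theorem 3). Its main component is a mean estimator whose noise depends on the Gaussian width and the radius of the set of changes that deleting samples can cause. Only the radius is charged for $\delta$. The estimator takes exponential time and uses the model parameters, and its role is to show that the lower bound is sharp.

**Corollary 1** (Informal version of Theorem 2 and Corollary 2). *Consider i.i.d. samples from the model of Düngler and Sanyal (2026), with condition number $\kappa$, fluctuation scale $\gamma$ and constant tail parameters. For large enough $n$, and up to a power of $\log n$, the optimal privacy error is*
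$$\kappa\gamma\,\frac{dk}{\varepsilon n}\times\begin{cases}1,&\log(1/\delta)\le d,\\ \sqrt{\log(1/\delta)/d},& d\le\log(1/\delta)\le dk,\\ \sqrt k,&\log(1/\delta)\ge dk.\end{cases}$$

Section 2 sets up the problem and explains the obstruction. Section 3 states the lower bounds, Section 4 gives the estimator, and Section 5 discusses related work. The proofs are in the appendices.

## 2 Problem Formulation

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. We write $\|\cdot\|_2$ for the operator or Euclidean norm and $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants.

**Definition 1** (Differential privacy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\varepsilon\Pr(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry.

Throughout, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon^2/(dk)$, $d\ge 2k$, and $d$ exceeds a large absolute constant. Put
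$$L=\min\{\log(1/\delta),\,dk\}.$$

**Assumption M** (Moment model). Let $2\le q<\infty$, $g,\Delta>0$ and $\Lambda\ge3\Delta$. The samples are i.i.d. copies of a symmetric matrix $A$ with mean $\Sigma$, where

- **M.1** $0\preceq\Sigma\preceq\Lambda I$ and $\lambda_k-\lambda_{k+1}\ge\Delta$;
- **M.2** $\|u^\top(A-\Sigma)v\|_{L_q}\le g$ for all unit vectors $u,v$.

Write $\nu=g/\Delta$ and $q'=q/(q-1)$. The minimax error $\mathfrak R_q$ is the infimum of all $\alpha$ for which some $(\varepsilon,\delta)$-DP algorithm achieves $\|\hat P-P_\star\|_F\le\alpha$ with probability at least $3/4$ under every law satisfying Assumption M.

We also refer to **Assumption A** of Düngler and Sanyal (2026). It asks for $\Sigma\succeq0$ with a positive eigengap. It also asks that the top $k$ singular values of $A-\Sigma$ have Euclidean norm at most $\lambda_1M$, that $\|\mathbb E(A-\Sigma)^2\|_2\le\lambda_1^2V$, and that for all unit $u,v$,
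$$\mathbb E\exp\Big[\Big(\frac{|u^\top(A-\Sigma)v|^2}{K^2\lambda_1^2\|H_u\|_2}\Big)^{1/(2a)}\Big]\le2,\qquad H_u=\lambda_1^{-2}\,\mathbb E[(A-\Sigma)uu^\top(A-\Sigma)].$$
There $\gamma^2=\max_u\|H_u\|_2$ and $\kappa=\lambda_1/(\lambda_k-\lambda_{k+1})$. The tail condition implies M.2 for every $q$, with $g=C_aK\lambda_1\gamma q^a$.

### 2.1 Theoretical Warmup

Both tail conditions control only rank-one test matrices. For $Q\in\mathbb R^{d\times k}$ with orthonormal columns and $\|U\|_F=1$, M.2 gives
$$\big\|\,\|(A-\Sigma)Q\|_F\big\|_{L_q}\le g\sqrt{dk},\qquad \|\langle U,(A-\Sigma)Q\rangle\|_{L_q}\le g\sqrt k.\tag{1}$$
The first bound is the triangle inequality in $L_{q/2}$ over the $dk$ squared entries. The second follows by expanding $U$ in its singular vectors. So a typical direction has scale $g$, but a few directions may have scale $g\sqrt k$. Two informal examples show when those directions matter.

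**Example 1** (One hidden matrix). Suppose an $\eta$ fraction of the samples carry the same unknown $(d-k)\times k$ block, with all singular values of order $g$. Every bilinear form is $O(g)$, yet the mean moves by $\eta g\sqrt k$ in Frobenius norm. There are $e^{\Omega(dk)}$ well-separated choices for the block, so pure privacy hides it when $\eta\varepsilon n\ll dk$. The resulting error is of order $\nu\,dk^{3/2}/(\varepsilon n)$.

**Example 2** (Many hidden matrices). Approximate privacy can reveal a block repeated many more than $L/\varepsilon$ times. We therefore use $m$ distinct blocks, each repeated about $L/\varepsilon$ times. A tracing argument shows that their average stays hidden for $m$ up to $\sqrt{dk/L}$. If only $q$ moments are bounded, each block can be about $\min\{m^{1/q},\sqrt d\}$ times larger than the average. Larger blocks are easier to trace, so $m$ can be larger too.

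## 3 Lower Bounds from Approximate to Pure Privacy

The privacy cost is governed by
$$D_q=\max\Big\{d\sqrt k,\ \min\big\{d\sqrt{kL},\ L\,(dk/L)^{q'/2}\big\}\Big\}.$$
This quantity is nondecreasing in $L$, lies in $[L,dk]$, and equals $dk$ when $L=dk$.

**Theorem 1** (Lower bound under $q$ moments). *If $\varepsilon n\ge dk$, then*
$$\mathfrak R_q\ge\frac{c\sqrt k}{\sqrt q}\,\min\Big\{1,\ \nu\sqrt{\frac dn}+\nu\Big(\frac{D_q}{\varepsilon n}\Big)^{1-1/q}\Big\}.$$

*Remark.* For $q=2$ we have $D_2=d\sqrt{k\min\{k,L\}}$, so the full factor $\sqrt{\log(1/\delta)}$ is needed in the sample size until it reaches $\sqrt k$. For $q=3$ and $k=d/2$ we have $D_3\asymp d^{3/2}L^{1/4}$. For $q>2$, the dependence on $\delta$ begins at $L=dk^{-1/(q-2)}$.

**Theorem 2** (Lower bound under light tails). *Let $\varepsilon n\ge dk$ and fix any $(\varepsilon,\delta)$-DP algorithm.*

*(a) For every $\nu>0$ there is a law satisfying Assumption A, with $a=1/2$, $K\le C$, $\kappa\le3$, $\kappa\gamma\asymp\nu$, $V\le d\gamma^2$ and $M\le C\gamma\sqrt{dk}$, under which, with probability more than $1/4$,*
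$$\|\hat P-P_\star\|_F\ge c\min\Big\{\sqrt k,\ \kappa\gamma\,\frac{k\sqrt{d(d+L)}}{\varepsilon n}\Big\}.$$

*(b) Let $\lambda,\Delta>0$ and $\Sigma_0=\operatorname{diag}((\lambda+\Delta)I_k,\lambda I_{d-k})$. There is a finite mixture of centered Gaussians, with all component covariances between $\frac12\Sigma_0$ and $\frac32\Sigma_0$ and with eigengap at least $\Delta$, for which the following holds. Given $n$ vectors from the mixture, with probability more than $1/4$,*
$$\|\hat P-P_\star\|_F\ge c\min\Big\{\sqrt k,\ \frac{\sqrt{\lambda(\lambda+\Delta)}}{\Delta}\cdot\frac{k\sqrt{dL}}{\varepsilon n}\Big\}.$$

Part (b) shows that the loss of $\sqrt k$ at $\delta=0$ already occurs for rank-one samples $x_ix_i^\top$ with sub-Gaussian $x_i$.

## 4 Matching the Lower Bound with Gaussian Envelopes

The Gaussian mechanism charges $\sqrt{\log(1/\delta)}$ against the whole clipping radius. Algorithm 1 instead considers the Gaussians centered at all the means obtainable by deleting a few samples, and samples from an envelope of their densities.

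> **Algorithm 1: EnvelopeMean**
>
> **Input:** $x_1,\dots,x_n\in\mathbb R^p$ and parameters $\varepsilon\le 1$, $L\ge1$, $\sigma>0$.
>
> 1. Set $R=\lceil12L/\varepsilon\rceil$. For $J\subseteq[n]$, let $\varphi_J$ be the density of $\mathcal N(\frac1n\sum_{i\notin J}x_i,\ \sigma^2I)$.
> 2. For $|I|\le R$, let $\underline\varphi_I$ and $\overline\varphi_I$ be the pointwise minimum and maximum of $\varphi_J$ over $J\supseteq I$ with $|J|\le2R$. Call such an $I$ *admissible* if $\int\overline\varphi_I\le e^L$.
> 3. Let $f$ be the pointwise maximum of $e^{-\varepsilon|I|/2}\underline\varphi_I$ over admissible $I$, with $f=0$ if there is none.
> 4. Add an atom of mass $e^{-2L}$ at $\perp$ to the measure $f(\theta)\,d\theta$. Normalize, and return one draw.

Let $\mathcal K=\{\frac1n\sum_{i\in J}x_i:|J|\le2R\}$. With $\xi\sim\mathcal N(0,I_p)$, its width and radius are
$$\omega=\mathbb E_\xi\max_{v\in\mathcal K}|\langle\xi,v\rangle|,\qquad\rho=\max_{v\in\mathcal K}\|v\|_2.$$

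**Lemma 1** (Privacy and utility of Algorithm 1). *Algorithm 1 is $(\varepsilon,e^{-L})$-DP. On any input with $\sigma\ge2\omega/L+2\rho/\sqrt L$, its output is within $\sigma(\sqrt p+\sqrt{12L})$ of the sample mean with probability at least $1-2e^{-L}$.*

Since $\omega$ grows at most linearly in $R\asymp L/\varepsilon$, the term $\omega/L$ does not grow as $\delta$ shrinks. We use this mean estimator to approximate $\Sigma Q$ inside an iterative refinement of $Q$ (Algorithm 2 in Appendix C.3).

**Theorem 3** (Upper bound). *Let $H=\log\frac{n(\Lambda+g)}{\min\{g,\Delta\}}$, $\ell=q+\log(dk/L)$ and $D^+=\max\{D_q,d\sqrt{k\ell}\}$. If*
$$n\ge C(1+\nu)^2dH\qquad\text{and}\qquad\varepsilon n\ge C(1+\nu)^{q'}dkH^2,$$
*then*
$$\mathfrak R_q\le C\nu\sqrt k\,\Big[\sqrt{\frac dn}+\Big(\frac{D^+}{\varepsilon n}\Big)^{1-1/q}\Big].$$

*Remark.* For $q=2$, apply the theorem either as stated, using $\ell\le2+L$, or with $\delta=0$. The better bound matches Theorem 1 within an absolute constant. In particular, with two moments and $k\le\log(1/\delta)$, approximate privacy has the same rate as pure privacy.

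For $q>2$, raising $L$ to $\max\{L,dk^{-1/(q-2)}\}$ leaves $D_q$ unchanged and gives $\ell\le q+\frac{q-1}{q-2}\log k$. So for fixed $q$ the bounds differ by $O(\sqrt{\log2k})$, and by $O(1)$ once $D_q\ge d\sqrt{k\log 2k}$.

**Corollary 2** (Light tails). *Suppose i.i.d. samples satisfy Assumption A, and the conditions of Theorem 3 hold for $q=2+\log n$ and $g=C_aK\lambda_1\gamma q^a$. Then an $(\varepsilon,\delta)$-DP algorithm achieves, with probability at least $3/4$,*
$$\|\hat P-P_\star\|_F\le C_a'K\kappa\gamma\,(\log n)^{a+1/2}\Big[\sqrt{\frac{dk}n}+\frac{k\sqrt{d(d+L)}}{\varepsilon n}\Big].$$

## 5 Related Work and Conclusion

**Related Work.** Packing bounds for pure privacy go back to Hardt and Talwar (2010), and fingerprinting bounds to Bun et al. (2014). Steinke and Ullman (2016) combined fingerprinting with repeated records to find the dependence on $\delta$ for worst-case marginals, and our repeated blocks adapt their idea. The Gaussian prior and the dilution by $\eta$ follow Narayanan (2023). The exponent $1-1/q$ is familiar from private mean estimation (Barber and Duchi, 2014; Kamath et al., 2020).

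Algorithm 1 builds on mechanisms that examine large subsets of the data (Kohli and Laskowski, 2023; Ghazi et al., 2023; Linder et al., 2025). From these we take the observation that two large subsets can be compared through their intersection. Lemma 6 follows the robustness-to-privacy principle (Hopkins et al., 2023; Asi et al., 2023). Lemma 5 uses a PAC-Bayesian margin argument (Langford and Shawe-Taylor, 2002). Appendix B compares rates.

**Open Problems and Conclusion.** The optimal exponent of $k$ in private stochastic PCA depends on $\delta$. For light tails it moves from $1$ to $3/2$ as $\log(1/\delta)$ moves from $d$ to $dk$. We do not know whether the remaining factor $\sqrt{\log 2k}$ is necessary, or whether the full trade-off is attainable in polynomial time. Smaller sample sizes than those in Theorem 3 are also left open.

## References

- H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
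- R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- T. T. Cai, D. Xia, M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820, 2024.
- T. d'Orsi, G. Novikov, W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.
- J. Düngler, A. Sanyal. An iterative algorithm for differentially private $k$-PCA with adaptive noise. arXiv:2508.10879, 2025.
- J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
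- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On user-level private convex optimization. ICML, 2023.
- A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508, 2026.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
- G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. COLT, 2020.
- N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs, 2023.
- J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NIPS, 2002.
- J. Li, T. T. Cai, D. Xia, A. R. Zhang. Federated PCA and estimation for spiked covariance matrices. arXiv:2411.15660, 2024.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.
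- X. Liu, W. Kong, P. Jain, S. Oh. DP-PCA: statistically optimal and differentially private PCA. NeurIPS, 2022.
- X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
- T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection. NIPS, 2013.

## A Math Preliminaries

We use the following standard facts.

- **(F1) Gaussian concentration.** If $F$ is $\beta$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb Ee^{t(F(\xi)-\mathbb EF)}\le e^{t^2\beta^2/2}$ and $\Pr(F(\xi)>\mathbb EF+\beta t)\le e^{-t^2/2}$ for $t\ge0$. A standard Gaussian $(d-k)\times k$ matrix has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.
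- **(F2) Group privacy.** On datasets that differ in $j$ entries, an $(\varepsilon,\delta)$-DP algorithm satisfies the inequality of Definition 1 with parameters $(j\varepsilon,\,je^{j\varepsilon}\delta)$.
- **(F3) Basic mechanisms.** If a score $s$ has sensitivity $\beta$, sampling proportionally to $e^{-\varepsilon s/(2\beta)}$ is $(\varepsilon,0)$-DP (McSherry and Talwar, 2007). Adding Gaussian noise of standard deviation $\beta\sqrt{2\log(1.25/\delta)}/\varepsilon$ to a query of Euclidean sensitivity $\beta$ is $(\varepsilon,\delta)$-DP.
- **(F4) Change of measure.** $\mathbb E_{\pi'}F\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^F$.
- **(F5) Symmetrization and contraction.** For i.i.d. $X_i$ and a 1-Lipschitz $\phi$ with $\phi(0)=0$,
$$\mathbb E\sup_{\|u\|_2\le1}\Big|\frac1n\sum_i\phi(\langle u,X_i\rangle)-\mathbb E\phi(\langle u,X\rangle)\Big|\le4\sqrt{\mathbb E\|X\|_2^2/n}.$$
- **(F6) Curvature** (Vu et al., 2013). Under M.1, every rank-$k$ projector $P$ satisfies $\frac\Delta2\|P-P_\star\|_F^2\le\langle\Sigma,P_\star-P\rangle$.

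For $Y\in\mathbb R^{(d-k)\times k}$ put $\mathcal D(Y)=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}$. Let $\Sigma_0$ be as in Theorem 2(b). We take $\lambda=\Delta$ except in the proof of that part.

**Lemma 2** (From subspaces to means). *For $\|\mu\|_2\le\Delta/2$, the matrix $\Sigma_0+\mathcal D(\mu)$ has eigengap in $[\Delta,2\Delta]$. If $\lambda=\Delta$, its eigenvalues lie in $[0,3\Delta]$. Any estimate of its top-$k$ projector with Frobenius error $\alpha$ can be post-processed into an estimate of $\mu$ with error at most $8\Delta\alpha$.*

*Proof.* Interlacing and Weyl's inequality give the eigenvalue claims. The singular value decomposition of $\mu$ splits the matrix into scalar blocks and $2\times2$ blocks, whose rotation angles $\vartheta$ satisfy $\tan2\vartheta\le1$. Hence the blocks of the projector $P=P(\mu)$ satisfy $\|I-P_{11}\|_2\le1/4$ and $\|P_{22}\|_2\le1/4$.

Since $P$ commutes with the matrix, $\mu P_{11}-P_{22}\mu=\Delta P_{21}$. Subtract the same identity for $\mu'$ with $\|\mu'\|_2\le\Delta/2$, and write $E=P(\mu)-P(\mu')$:
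$$(\mu-\mu')P_{11}-P_{22}(\mu-\mu')=\Delta E_{21}-\mu'E_{11}+E_{22}\mu'.$$
Therefore $\frac12\|\mu-\mu'\|_F\le2\Delta\|E\|_F$. Choosing $\mu'$ with $P(\mu')$ nearest to the estimate gives $\|E\|_F\le2\alpha$. ∎

## B Comparisons to Prior Work

**Comparison to Düngler and Sanyal (2026).** Their $\tilde O$ notation absorbs $\sqrt{\log(1/\delta)}$, so their theorems are consistent with ours. Up to powers of $\log n$, we show that this factor can be replaced by $\sqrt{1+L/d}$ and by nothing smaller. The lower bound of Cai et al. (2024) that they quote requires $\log(1/\delta)\gtrsim dk$. In that range, the optimal privacy error under Assumption A exceeds $dk/(\varepsilon n)$ by a factor of order $\sqrt k$. Theorems 1 and 3 also address the statistical side of their question about heavy tails.

**Comparison to other stochastic results.** Li et al. (2024) prove the Gaussian lower bound $dk/(\varepsilon n)$ for polynomially small $\delta$, and Feldman et al. (2026) give another proof for $k=1$. The new part of Theorem 2 is therefore the term containing $L$. The algorithms of Liu, Kong and Oh (2022) and Gu et al. (2026) estimate a single component. For $k=1$ we have $D_q=d$ for every $\delta$, so the effect studied here is absent.

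**Comparison to fixed-dataset results.** D'Orsi et al. (2026) pack the operator-norm ball inside an off-diagonal block, much as in Example 1. They study pure private release of the empirical covariance of vectors in the unit ball. The bound of Steinke and Ullman (2016) grows as $\sqrt{\log(1/\delta)}$ until it reaches the pure rate. Under Assumption M, both the point where growth begins and its exponent depend on $q$.

## C Proofs

### C.1 Lower bounds

Call a triple $(m,b,\eta)$ *feasible* if $m\ge1$ is an integer, $m^{-1/2}\le b\le1$, $0<\eta\le1$, and $x=\eta\varepsilon n/m$ satisfies
$$x\le L/6,\qquad mb\min\{x,\sqrt x\}\le\sqrt{dk}/200.$$
Given $h>0$ and matrices $Y_1,\dots,Y_m\in\mathbb R^{(d-k)\times k}$, let $Y$ equal each $Y_j$ with probability $\eta/m$, and zero otherwise. Define
$$A=\Sigma_0+\tau\mathcal D(Y),\qquad\tau=h/(b\sqrt d).\tag{2}$$

**Proposition 1** (Hard instances). *Let $(m,b,\eta)$ be feasible and $\eta h\le\Delta/10$. For every $(\varepsilon,\delta)$-DP algorithm there are $Y_1,\dots,Y_m$ such that the law (2) has the following properties.*

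1. *$\Sigma=\Sigma_0+\mathcal D(\mu)$ with $\|\mu\|_2\le\Delta/2$.*
2. *For all unit $u,v$ and all $s\in\{q\}\cup\{2,3,\dots\}$,*
$$\|u^\top(A-\Sigma)v\|_{L_s}\le2h\eta^{1/s}\Big(3+\frac{4\sqrt s}{b\sqrt d}+\frac{6m^{-1/s}}b\Big).$$
3. *If $m\le3^d$, then $\max_j\|Y_j\|_2\le33\sqrt d$.*
4. *With probability more than $1/4$, the algorithm's error exceeds $\eta h\sqrt k/(250\Delta)$.*

**Proof of Theorem 1.** Take $b=\max\{d^{-1/2},m^{-1/q}\}$ and
$$h=\min\Big\{\frac{g\eta^{-1/q}}{26\sqrt q},\ \frac{\Delta}{10\eta}\Big\}.$$
Properties 1 and 2 and Lemma 2 give Assumption M. By property 4, every feasible triple of this form yields
$$\mathfrak R_q\ge c\sqrt k\min\{1,\ \nu\eta^{1-1/q}/\sqrt q\}.$$
We make two choices. Both have $\eta\le1$, because $\varepsilon n\ge dk$.

- Set $\eta\varepsilon n=d\sqrt k/200$, and take $m$ so large that $b=d^{-1/2}$ and $x\le L/6$. Then $mbx=\sqrt{dk}/200$.
- Set $t=\sqrt{dk/L}\ge1$, $m=\lfloor\min\{t\sqrt d,t^{q'}\}\rfloor$ and $x=L/200^2$. Then $mb=\max\{m/\sqrt d,m^{1/q'}\}\le t$, so $mb\sqrt x\le\sqrt{dk}/200$. Here $\eta\varepsilon n=mx\ge c\min\{d\sqrt{kL},L(dk/L)^{q'/2}\}$.

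Both are feasible, and one of them has $\eta\ge cD_q/(\varepsilon n)$. This proves the privacy term.

For the statistical term, let $A=\Sigma_0+\mathcal D(\mu+gZ/\sqrt q)$ with $Z$ standard Gaussian, so that M.2 holds. Give $\mu$ independent $\mathcal N(0,\beta^2)$ entries, where $\beta=\min\{g/\sqrt{qn},\Delta/(6\sqrt d)\}$. By (F1), $\|\mu\|_2\le\Delta/2$ with probability at least $0.99$. The posterior of $\mu$ is an isotropic Gaussian with variance at least $\beta^2/2$. Hence every estimate has error more than $\beta\sqrt{k(d-k)}/2$ with probability at least $0.99$. Lemma 2 now gives $\mathfrak R_q\ge c\beta\sqrt{dk}/\Delta$. ∎

**Proof of Theorem 2.** Consider two feasible triples:

- (i) $m=3^d$, $b=d^{-1/2}$ and $\eta\varepsilon n=d\sqrt k/200$;
- (ii) $m=\lfloor\sqrt{dk/L}\rfloor$, $b=1$ and $x=L/200^2$, so that $\eta\varepsilon n\ge c\sqrt{dkL}$.

For (a), use the triple with larger $\eta$, and take $g=\nu\Delta$ and $h=\min\{g/26,\Delta/(10\eta)\}$. Since $\sqrt d\,3^{-d/s}\le\sqrt s$, property 2 gives $\|u^\top(A-\Sigma)v\|_{L_s}\le g\sqrt s$ for every integer $s\ge2$.

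Now add $\pm gI$, with an independent uniform sign, to each sample. Randomizing each record independently before running an algorithm preserves privacy, so Proposition 1 applies to the composed algorithm. The new law has the same mean, and $g^2\le\lambda_1^2\|H_u\|_2\le3g^2$ for every unit $u$. Thus $\kappa\gamma\asymp\nu$, and the moment bounds give the tail condition with $a=1/2$ and an absolute $K$. We may take $V=\max_u\operatorname{tr}H_u\le d\gamma^2$. Property 3 gives $\|A-\Sigma\|_2\le Cg\sqrt d$, and hence the bound on $M$. Property 4 gives the error bound.

For (b), use triple (ii) with $h=\min\{\sqrt{\lambda(\lambda+\Delta)}/66,\ \Delta/(10\eta)\}$. By property 3,
$$\|\Sigma_0^{-1/2}(A-\Sigma_0)\Sigma_0^{-1/2}\|_2=\frac{\tau\|Y\|_2}{\sqrt{\lambda(\lambda+\Delta)}}\le\frac12.$$
Replace each record $A_i$ by a draw from $\mathcal N(0,A_i)$, or by zero if $A_i\not\succeq0$. This preserves privacy and produces the required mixture, whose covariance is $\Sigma$. Apply property 4 to the composed algorithm. ∎

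**Proof of Proposition 1.** Let $p_0=k(d-k)\ge dk/2$. Draw $\Theta$ with independent $\mathcal N(0,b^2)$ entries and independent standard Gaussian matrices $Z_1,\dots,Z_m$. Put $Y_j=\Theta+Z_j$. Their average $\bar Y$ has independent entries of variance $\beta^2=b^2+1/m\in[b^2,2b^2]$, and $\mu=\tau\eta\bar Y$.

*Properties 1–3 hold with probability at least $0.99$.* By (F1), except with probability $2e^{-d/2}$ we have $\|\Theta\|_2\le3b\sqrt d$ and $\|\bar Y\|_2\le5b\sqrt d$. The latter gives property 1.

For fixed unit $u\in\mathbb R^{d-k}$ and $v\in\mathbb R^k$, the vector $(u^\top Z_jv)_j$ is standard Gaussian. Its $\ell_s$ norm is 1-Lipschitz, so it exceeds $m^{1/s}\sqrt s+\sqrt s+3\sqrt d$ with probability at most $e^{-(9d+s)/2}$. Take a union bound over $s$ and over $1/4$-nets of the two spheres, which have at most $9^d$ pairs. Passing from the nets to the spheres costs a factor of 2. So, except with probability $Ce^{-2d}$, for all the listed $s$,
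$$\sup_{u,v}\Big(\frac1m\sum_j|u^\top Z_jv|^s\Big)^{1/s}\le4\sqrt s+6\sqrt d\,m^{-1/s}.$$
Taking $s=d$ gives property 3.

For unit $u=(u_1,u_2)$ and $v=(v_1,v_2)$ in $\mathbb R^d$, we have $u^\top\mathcal D(Y)v=u_2^\top Yv_1+v_2^\top Yu_1$ and $\|u_2\|_2\|v_1\|_2+\|v_2\|_2\|u_1\|_2\le1$. Since centering at most doubles an $L_s$ norm, property 2 follows.

*Property 4 holds for one such realization.* Suppose not. Then Lemma 2 gives a private estimate $\hat Y$ with
$$\|\hat Y-\bar Y\|_F\le\frac{8h\sqrt k}{250\tau}\le\frac{b\sqrt{p_0}}{20}$$
with overall probability at least $0.74$. Let $W=\hat Y/\|\hat Y\|_F$, with $0/0=0$. The inner product $\langle W,\bar Y\rangle$ is always at least $\|\bar Y\|_F-2\|\hat Y-\bar Y\|_F$, and at least $-\|\bar Y\|_F$. Also $\mathbb E\big|\|\bar Y\|_F-\beta\sqrt{p_0}\big|\le\sqrt2\beta$. Hence
$$\mathbb E\langle W,\bar Y\rangle\ge0.48\beta\sqrt{p_0}-\sqrt2\beta-0.1b\sqrt{p_0}\ge0.2\,b\sqrt{p_0}.$$
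Lemma 3 and feasibility bound the same expectation by $0.09b\sqrt{dk}<0.13b\sqrt{p_0}$, a contradiction. ∎

**Lemma 3** (Tracing repeated blocks). *In the experiment above, every $(\varepsilon,\delta)$-DP output $W$ with $\|W\|_F\le1$ satisfies $\mathbb E\langle W,\bar Y\rangle\le18mb^2\min\{x,\sqrt x\}$.*

*Proof.* Gaussian conditioning gives $\mathbb E[\bar Z\mid Y_1,\dots,Y_m]=\bar Y/(1+mb^2)$. Given the $Y_j$, the output is independent of $\Theta$. Therefore
$$\mathbb E\langle W,\bar Y\rangle=(1+mb^2)\,\mathbb E\langle W,\bar Z\rangle.$$
As $mb^2\ge1$, it suffices to show $\mathbb E\langle W,Z_j\rangle\le9\min\{x,\sqrt x\}$ for each $j$.

Condition on which block each record receives. Suppose $n_j$ records receive $Y_j$, and put $y=\varepsilon n_j$ and $\delta_j=n_je^y\delta$. Let $W'$ be the output when $Y_j$ is replaced by zero in those records. Set $T=\langle W,Z_j\rangle$ and $T'=\langle W',Z_j\rangle$. Since $W'$ is independent of $Z_j$, the variable $T'$ is symmetric, with $\mathbb ET'_+\le0.4$ and $\Pr(T'>t)\le e^{-t^2/2}$.

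Apply (F2) for each fixed value of $\Theta,Z_1,\dots,Z_m$, and use $|T|,|T'|\le\|Z_j\|_F$. For $t\ge0$ this gives
$$\Pr(T>t)\le e^y\Pr(T'>t)+\delta_j\Pr(\|Z_j\|_F>t),$$
$$\Pr(T<-t)\ge e^{-y}\Pr(T'<-t)-\delta_j\Pr(\|Z_j\|_F>t).$$
For $y\le1$, integrate the difference and use $0.4(e^y-e^{-y})\le y$. For $y\ge1$, use only the first inequality and $\int_0^\infty\min\{1,e^{y-t^2/2}\}\,dt\le3\sqrt y$. In both cases the conditional mean of $T$ is at most
$$3\min\{y,\sqrt y\}+2\delta_j\sqrt{dk}.$$

Now average over $n_j\sim\mathrm{Bin}(n,\eta/m)$. By concavity, the first term contributes at most $3\min\{x,\sqrt x\}$. For the second, $\mathbb E[n_je^{\varepsilon n_j}]\le3(x/\varepsilon)e^{2x}$ and
$$\delta\sqrt{dk}/\varepsilon\le\sqrt\delta\le e^{-L/2}\le e^{-3x}.$$
It therefore contributes at most $6xe^{-x}\le6\min\{x,\sqrt x\}$. ∎

### C.2 Privacy and utility of Algorithm 1

**Proof of Lemma 1.** *Privacy.* Let two inputs differ at index $i$, and mark quantities for the second input with a prime. Let $I$ be admissible for the first input.

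Suppose $|I|<R$. The envelopes of $I\cup\{i\}$ do not depend on record $i$, and they satisfy $\overline\varphi_{I\cup\{i\}}\le\overline\varphi_I$ and $\underline\varphi_{I\cup\{i\}}\ge\underline\varphi_I$. So $I\cup\{i\}$ is admissible for the second input, and $e^{-\varepsilon|I|/2}\underline\varphi_I\le e^{\varepsilon/2}f'$.

To handle $|I|=R$, fix one admissible set $I_0$. Since $|I\cup I_0|\le2R$, we have $\underline\varphi_I\le\varphi_{I\cup I_0}\le\overline\varphi_{I_0}$. Combining the two cases,
$$f\le e^{\varepsilon/2}f'+e^{-6L}\overline\varphi_{I_0}.$$
The unnormalized measures of step 4 therefore satisfy $\mathsf m(E)\le e^{\varepsilon/2}\mathsf m'(E)+e^{-5L}$. This also holds if no set is admissible, and it holds with the inputs exchanged.

The total masses $z,z'$ are at least $e^{-2L}$, so $z'/z\le e^{\varepsilon/2}+e^{-3L}$. Hence
$$\frac{\mathsf m(E)}z\le e^\varepsilon\frac{\mathsf m'(E)}{z'}+3e^{-3L},$$
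and $3e^{-3L}\le e^{-L}$.

*Utility.* Write $\theta=\bar x+\sigma\xi$ and $F(\xi)=\max_{v\in\mathcal K}|\langle\xi,v\rangle|/\sigma$. For $|J|\le2R$,
$$e^{-F(\xi)-L/8}\le\varphi_J(\theta)/\varphi_\emptyset(\theta)\le e^{F(\xi)}.$$
The function $F$ is $(\sqrt L/2)$-Lipschitz with Gaussian mean at most $L/2$. By (F1), $\mathbb Ee^F\le e^L$ and $\mathbb Ee^{2F}\le e^{2L}$. So $\emptyset$ is admissible, and Jensen's inequality gives $z\ge\int\underline\varphi_\emptyset\ge e^{-L}$. Thus $\Pr(\perp)\le e^{-L}$.

Since $f\le\overline\varphi_\emptyset$, Cauchy–Schwarz bounds the probability of an output beyond the stated distance by
$$e^L(\mathbb Ee^{2F})^{1/2}\Pr\big(\|\xi\|_2>\sqrt p+\sqrt{12L}\big)^{1/2}\le e^{L+L-3L}=e^{-L}.\qquad∎$$

### C.3 Upper bound

Put $r=10^{-5}\min\{g,\Delta\}$ and $T=\lceil H\rceil$. Let $\mathcal N_1$ be an $r$-net of the Frobenius ball of radius $2\Lambda\sqrt k$ in $\mathbb R^{d\times k}$. Let $\mathcal N_2$ be a $(\nu/\sqrt n)$-net of the rank-$k$ projectors in Frobenius norm. Both can be chosen with at most $e^{CdkH}$ points.

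Let $\Phi$ map symmetric matrices into one of these nets. Lemma 6 provides a private procedure $\mathrm{Select}(\Phi)$ that, with high probability, returns $\Phi(B)$ for some $B$ with $\|B-\Sigma\|_2\le r$.

> **Algorithm 2: Private subspace refinement**
>
> Reserve $\lfloor n/2\rfloor$ samples for Select, with budget $\varepsilon/(2T)$ per call. From the rest, form disjoint batches of sizes $n_j=\lfloor n(2^{-j}+1/T)/4\rfloor$. Start from any rank-$k$ projector $P$. For $j=T,\dots,1$, write $P=QQ^\top$ and $\Pi=I-P$, and do the following.
>
> 1. Let $G_0=\mathrm{Select}(\Phi)$, where $\Phi(B)$ is a point of $\mathcal N_1$ nearest to $BQ$.
> 2. Apply Lemma 4 to the matrices $A_iQ-G_0$ in batch $j$, with $w=2g\sqrt k$ and $\zeta=2^{-j}/10$. Add $G_0$ to the result to get $G$.
> 3. Put $\Psi(B)=PBP+\Pi B\Pi+\Pi GQ^\top+QG^\top\Pi$. Replace $P$ by $\mathrm{Select}(\Phi)$, where $\Phi(B)$ is now a point of $\mathcal N_2$ nearest to a top-$k$ projector of $\Psi(B)$.
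>
> Return $P$.

**Proof of Theorem 3.** A record is used either in $2T$ pure selections or in one mean estimate. The algorithm is therefore $(\varepsilon,\delta)$-DP.

By Lemma 6 and the sample-size conditions, all selections succeed with probability at least $0.95$. A successful step 1 gives $\|G_0-\Sigma Q\|_F\le r\sqrt k+r\le g\sqrt k$. Batch $j$ is independent of $(Q,G_0)$, so (1) verifies the hypotheses of Lemma 4.

Let $\alpha=\nu\sqrt k\,[\sqrt{d/n}+(D^+/(\varepsilon n))^{1-1/q}]$. Since $n_j\ge2^{-j}n/4$, Lemma 4 gives $\|G-\Sigma Q\|_F\le C8^j\Delta\alpha$ in every round, with total failure probability at most $0.1$.

By Lemma 7, round $j$ turns an error $e$ into an error of at most $e/64+C8^j\alpha$, including the rounding to $\mathcal N_2$. The final error is at most
$$64^{-T}\sqrt{2k}+C\alpha\sum_{j\ge1}64^{1-j}8^j\le C'\alpha.\qquad∎$$

**Proof of Corollary 2.** For $q=2+\log n$ we have $n^{1/(q-1)}\le e$ and $\ell\le C\log n$. Hence $(D^+/(\varepsilon n))^{1-1/q}\le C\sqrt{dk(d+L)\log n}/(\varepsilon n)$. Substitute this into Theorem 3. ∎

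**Lemma 4** (Mean estimation). *Let $X\in\mathbb R^{dk}$ satisfy $\big\|\|X\|_2\big\|_{L_q}\le w\sqrt d$ and $\|\langle u,X\rangle\|_{L_q}\le w$ for all unit $u$. For any $n\ge1$ and $0<\zeta\le1/2$, some $(\varepsilon,\delta)$-DP algorithm estimates $\mu=\mathbb EX$ from $n$ samples, with probability at least $1-\zeta$, to within*
$$C\zeta^{-2}w\big[\sqrt{d/n}+(D^+/(\varepsilon n))^{1-1/q}\big].$$

*Proof.* Write $p=dk$, $N=\varepsilon n$ and $L_\zeta=L+\log(8/\zeta)\le CL/\zeta$.

*Case 1: $L_\zeta\ge p$.* Let $\phi$ clip to $[-\tau,\tau]$, where $\tau=w(N/p)^{1/q}$. The score
$$s(\theta)=\sup_{\|u\|_2=1}\Big|\frac1n\sum_i\phi(\langle u,X_i\rangle)-\langle u,\theta\rangle\Big|$$
has sensitivity $2\tau/n$. Sample $\theta\in\mathbb R^p$ with density proportional to $e^{-s(\theta)/\beta}$, where $\beta=4\tau/N$. This is $(\varepsilon,0)$-DP.

We have $|s(\theta)-\|\theta-\mu\|_2|\le s(\mu)$. Comparison with the density proportional to $e^{-\|\theta-\mu\|_2/\beta}$, whose radius has a Gamma law, gives
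$$\Pr(\|\theta-\mu\|_2>t)\le e^{2s(\mu)/\beta}\,2^pe^{-t/(2\beta)}.$$
By (F5), $\mathbb Es(\mu)\le w^q/\tau^{q-1}+4w\sqrt{d/n}$. Markov's inequality then bounds the error by $C\zeta^{-1}w[\sqrt{d/n}+(p/N)^{1-1/q}]$ with probability at least $1-\zeta$. This suffices, because $p\le CL/\zeta\le CD^+/\zeta$.

*Case 2: $L_\zeta<p$, so that $\delta=e^{-L}$.* For $\eta>0$ chosen below, clip each sample to norm $b=w\sqrt d\,\eta^{-1/q}$. Clipping occurs with probability at most $\eta$, so Hölder's inequality bounds the bias by $w\eta^{1-1/q}$. The sampling error is at most $4\zeta^{-1}w\sqrt{d/n}$ with probability at least $1-\zeta/4$.

If $d\sqrt{kL}\le L(p/L)^{q'/2}$, take $\eta=d\sqrt{kL}/N\le D^+/N$ and use the Gaussian mechanism. Its noise has expected norm at most $Cb\sqrt{pL}/N=Cw\eta^{1-1/q}$, and Markov's inequality finishes the proof.

Otherwise take $\eta=d\sqrt{k\ell}/N\le D^+/N$ and run Algorithm 1 with parameter $L_\zeta$, reading $\perp$ as zero. Here $\eta n/R\le\sqrt\ell\,p/L\le e^{2\ell}$. By Lemma 5, with probability at least $1-\zeta/4$ the condition of Lemma 1 holds for the fixed value
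$$\sigma=C\zeta^{-1}\Big[\frac{b\sqrt\ell}N+\frac w{\sqrt{L_\zeta}}\Big(\frac{L_\zeta}N\Big)^{1-1/q}\Big].$$
Except with probability $2e^{-L_\zeta}\le\zeta/4$, the added error is then at most
$$5\sigma\sqrt p\le C\zeta^{-2}w\Big[\eta^{1-1/q}+\Big(\frac{L(p/L)^{q'/2}}N\Big)^{1-1/q}\Big].$$
In this subcase $L(p/L)^{q'/2}\le D_q$, which completes the proof. ∎

**Lemma 5** (Width and radius under deletions). *Let $X_1,\dots,X_n$ be i.i.d., with $\|X\|_2\le b$, $\mathbb E\|X\|_2^q\le\eta b^q$ and $\|\langle u,X\rangle\|_{L_q}\le w$ for all unit $u$. Suppose $\ell\ge q$ and $\eta n/R\le e^{2\ell}$. With probability at least $1-\zeta/4$,*
$$\omega\le\frac{CRb\sqrt\ell}{\zeta n},\qquad\rho\le Cw\Big(\frac Rn\Big)^{1-1/q}+\frac{Cb\sqrt{R\ell}}{\zeta n}.$$

*Proof.* If $y^2\ge q$, the function $z\mapsto z^{-q}e^{-y^2/(2z^2)}$ increases on $(0,1]$. So for an independent standard Gaussian $\xi$ and $y\ge\sqrt q$,
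$$\Pr(|\langle\xi,X\rangle|\ge by)\le2\,\mathbb Ee^{-y^2b^2/(2\|X\|_2^2)}\le2\eta e^{-y^2/2}.\tag{3}$$

*Width.* With $y=2\sqrt\ell$, integrating (3) gives
$$n\,\mathbb E\omega\le2Rby+n\,\mathbb E(|\langle\xi,X\rangle|-by)_+\le CRb\sqrt\ell.$$
Apply Markov's inequality at level $\zeta/8$.

*Radius.* For $1\le j\le2R$ set
$$y_j^2=q+2\log(1+40\eta n/j),\qquad t_j=w(20n/j)^{1/q}+2by_j/\sqrt j.$$
Let $F(v)=\#\{i:\langle v,X_i\rangle\ge t_j\}$ and $\pi(v)=\Pr(\langle v,X\rangle\ge t_j)$. For each fixed $v$, $\mathbb Ee^{F(v)-2n\pi(v)}\le1$.

Average this over $v\sim\mathcal N(0,(4/j)I)$, and apply Markov's inequality and (F4). With probability at least $1-e^{-j/8}$, simultaneously for all unit $u$,
$$\mathbb E_vF(v)\le2n\,\mathbb E_v\pi(v)+\frac j8+\frac j8,\qquad v\sim\mathcal N(u,(4/j)I).$$
By symmetry of the Gaussian, the left side is at least $F(u)/2$. The moment bound and (3) give $n\,\mathbb E_v\pi(v)\le j/20+j/20$. Therefore $F(u)<j$, which means that the $j$-th largest value of $\langle u,X_i\rangle$ is below $t_j$.

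Take a union bound over $j\ge j_0=C\log(2/\zeta)$, with total failure probability at most $\zeta/8$. For smaller $j$, use the bound $b$. Then
$$n\rho\le j_0b+\sum_{j\le2R}t_j\le j_0b+Cwn^{1/q}R^{1-1/q}+Cb\sqrt{R\ell},$$
where we used $y_j^2\le C(\ell+\log(2R/j))$. ∎

**Lemma 6** (Private selection). *Under M.2, let $0<r\le g$ and $n\ge Cd(g/r)^2\log(2dg/r)$. For each map $\Phi$ from symmetric matrices to a finite set $\mathcal N$, there is an $(\varepsilon',0)$-DP procedure $\mathrm{Select}(\Phi)$. On an event of probability at least $0.98$ that depends only on the sample, the following holds for every $\Phi$. The procedure returns $\Phi(B)$ for some $B$ with $\|B-\Sigma\|_2\le r$, except with probability $|\mathcal N|\exp(-c\varepsilon'n(r/g)^{q'})$.*

*Proof.* Let $\phi$ clip to $[-\tau,\tau]$, where $\tau=32g(g/r)^{1/(q-1)}$. Put
$$s(B)=\sup_{\|u\|_2=1}\Big|\frac1n\sum_i\phi\big(u^\top(A_i-B)u\big)\Big|.$$
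Run the exponential mechanism over the range of $\Phi$, with score $y\mapsto\inf\{s(B):\Phi(B)=y\}$. This score has sensitivity $2\tau/n$.

We claim that with probability at least $0.98$, for all unit $u$ and $t\in\{0,\pm r\}$,
$$\Big|\frac1n\sum_i\phi\big(u^\top(A_i-\Sigma)u+t\big)-t\Big|\le\frac r4.\tag{4}$$
The bias is at most $(2g)^q/\tau^{q-1}\le r/8$. Each summand has variance at most $g^2$, and $\tau r\le32g^2$. By Bernstein's inequality, a deviation above $r/16$ has probability at most $2e^{-cnr^2/g^2}$. Take a union bound over a net of the sphere with mesh $r/(3200gd)$. With probability at least $0.99$ we have $\frac1n\sum_i\|A_i-\Sigma\|_2\le100gd$, and then passing from the net to the sphere costs at most $r/16$. This proves (4).

By (4), $s(\Sigma)\le r/4$. Since $\phi$ is monotone, (4) also gives $s(B)\ge3r/4$ whenever $\|B-\Sigma\|_2\ge r$. The mechanism picks a point with score at least $3r/4$ with probability at most $|\mathcal N|e^{-\varepsilon'nr/(8\tau)}$. ∎

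**Lemma 7** (One refinement step). *Let $\|B-\Sigma\|_2\le r\le10^{-5}\Delta$, and let $P'$ be a top-$k$ projector of $\Psi(B)$. Then*
$$\|P'-P_\star\|_F\le\frac1{64}\|P-P_\star\|_F+\frac8\Delta\|G-\Sigma Q\|_F.$$

*Proof.* Write $e=\|P-P_\star\|_F$, $e'=\|P'-P_\star\|_F$ and $\beta=\|G-\Sigma Q\|_F$. We have $\Psi(B)-\Sigma=E+F+F^\top$, where
$$E=P(B-\Sigma)P+\Pi(B-\Sigma)\Pi,\qquad F=\Pi(G-\Sigma Q)Q^\top.$$
For any rank-$k$ projector $S$, the matrices $P(I-S)P$ and $\Pi S\Pi$ are positive semidefinite, each with trace $\frac12\|S-P\|_F^2$. Hence $|\langle E,S-P\rangle|\le r\|S-P\|_F^2$.

Apply this with $S=P'$ and $S=P_\star$. By (F6) and the optimality of $P'$,
$$\frac\Delta2e'^2\le\langle\Psi(B)-\Sigma,\,P'-P_\star\rangle\le2\beta e'+r(e+e')^2+re^2.$$
It follows that $e'^2\le(8\beta/\Delta)e'+(12r/\Delta)e^2$. Thus $e'\le8\beta/\Delta+\sqrt{12r/\Delta}\,e$, and $\sqrt{12r/\Delta}\le1/64$. ∎
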